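# Stalling of Randomized "Augmenting Path" Algorithms on Long Tubes with Random Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ford-Fulkerson maximum flow algorithm can stall far from the optimum on irrational capacities, and it can need one augmentation per unit of flow on integral capacities. The standard examples rely on specially built networks and carefully chosen paths. We show that both kinds of slowness occur with high probability when the capacities and the paths are random. Our networks are undirected *tubes*: $L$ copies of a fixed Hamiltonian graph on $w\ge3$ nodes joined in a row, such as a long cylindrical grid. Paths are found by depth-first search, with the adjacency lists reshuffled before every search. If the capacities are independent and uniform in $[0,1]$, then for every $\gamma<1-1/w$ the algorithm has found only a vanishing fraction of the maximum flow after $\exp(L^\gamma)$ augmentations. The same holds for every rule that sees only which arcs are saturated and gives each viable next node at least a constant probability. If the capacities are uniform in $\{1,\dots,U\}$, with $L\le U\le\exp(L^{1/5})$, then reshuffled depth-first search makes $(1-o(1))F^*$ augmentations, where $F^*$ is the maximum flow value. The trivial pseudo-polynomial bound is thus asymptotically exact on these random instances. In contrast, if the lists are shuffled only once, polynomially many augmentations suffice with high probability in both models.

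## 1 Introduction

The Ford-Fulkerson (FF) algorithm [7] leaves the choice of augmenting paths to the implementer. With integral capacities, every choice leads to a maximum flow within $F^*$ augmentations, where $F^*$ is the maximum flow value. With irrational capacities, bad choices can make the algorithm run forever and converge to the wrong value [7, 17]. Backman and Huynh [2] explain this by making the algorithm imitate the Euclidean algorithm. Their example survives perturbation of the capacities, but an adversary still picks the paths. Shortest augmenting paths avoid all of these difficulties [5, 6].

Dean, Goemans and Immorlica [4] studied the common practice of finding paths by depth-first search (DFS). They showed that DFS with fixed adjacency lists terminates on all real inputs, and that an unfortunate ordering of the lists can make it take exponential time. Earlier results of the same kind, for "consistent" labeling procedures, are due to Tucker [16] and to Megiddo and Galil [11].

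It is tempting to blame these phenomena on the adversary and to expect that randomness will remove them. Random walks find augmenting paths very quickly in regular bipartite graphs [9]. The simplex method with the shadow vertex rule and the successive shortest path algorithm both become polynomial under random perturbations [15, 3]. The lower bounds of Friedmann, Hansen and Zwick for randomized pivoting [8] use intricate instances. Hand-made tests against shuffled DFS are part of programming contest folklore, but we know of no earlier superpolynomial lower bound for the FF algorithm in which both the paths and the capacities are random.

We show that randomness can itself produce the bad behavior. Let *randomized DFS* denote DFS in which every adjacency list is shuffled anew before each search. We run it on an undirected tube of length $L$ whose cross-section is a fixed Hamiltonian graph on $w\ge 3$ nodes. The following statements hold with high probability as $L\to\infty$.

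Our main result concerns independent capacities uniform in $[0,1]$. The maximum flow value is then about $L^{-1/w}$, but after $N\ge L$ augmentations randomized DFS has sent only $O((\log N)/L)$ units (Theorem 2). For every $\gamma<1-1/w$, it therefore needs more than $\exp(L^\gamma)$ augmentations to find any constant fraction of the maximum. The same lower bound holds for every rule that is *oblivious* and *noisy* in the sense of Definition 2 (Theorem 3). One such rule follows shortest paths but deviates at random at an arbitrarily small constant rate. For randomized DFS we also obtain the bound $\exp(L^{1/3})$ when the cross-section is a complete graph on up to $L^{1/100}$ nodes.

The slowdown does not depend on exact real arithmetic. With independent capacities uniform in $\{1,\dots,U\}$, where $L\le U\le\exp(L^{1/5})$, randomized DFS sends all but a vanishing fraction of the flow one unit at a time (Theorem 4). Yet in both models, DFS with lists that are shuffled once and then left alone finishes after $L^{O(1)}$ augmentations (Theorem 5).

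The mechanism is as follows. Random paths tend to fill the edges of small capacity, but they also traverse these edges backward from time to time. The flow can keep growing only if many of them are saturated simultaneously. Each saturated arc gives a rational linear relation among the residual capacities, and we show that such relations accumulate only logarithmically fast, whatever the sizes of the augmentations.

Our results are asymptotic, and the constants depend heavily on the cross-section. We make no claim about square grids, cubes or random graphs.

Section 2 describes how a random search passes a single edge. Section 3 treats irrational capacities and Section 4 treats integral ones. Section 5 gives the upper bound for fixed lists.

## 2 Randomized Search in a Tube

### 2.1 Tubes and Search Rules

Let $H$ be a simple graph on the nodes $0,\dots,w-1$, where $w\ge3$, that contains the cycle $0,1,\dots,w-1,0$. The *tube* with cross-section $H$ and length $L>w$ has nodes $(v,j)$ for $v\in H$ and $1\le j\le L$, together with a source $s$ and a sink $t$. We call $j$ the *level* and $v$ the *column* of $(v,j)$. Columns are numbered modulo $w$, and levels increase from left to right.

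Each level carries a copy of $H$, whose edges are called *cross edges*. *Axial edges* join $(v,j)$ to $(v,j+1)$. The source is joined to all of level 1, and the sink to all of level $L$. There are $m\le w^2L$ edges, and all degrees are at most $w+1$.

Each edge $e$ is undirected and has a capacity $c_e>0$. We give it a reference orientation, from left to right if it is axial. If it carries flow $x_e\in[-c_e,c_e]$, then its *forward* and *backward arcs* have residual capacities $c_e-x_e$ and $c_e+x_e$. An arc is *saturated* if its residual capacity is zero.

An augmenting path is a simple $s$-$t$ path of unsaturated arcs. We identify it with its signed incidence vector $\sigma\in\{-1,0,1\}^m$. The FF algorithm starts from $x=0$ and repeatedly adds $\delta\sigma$ to $x$, where the *size* $\delta$ is the least residual capacity on the path. We write $F_N$ for the flow value after $N$ augmentations, with $F_N=F^*$ if the algorithm has already stopped.

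**Observation 1.** *The quantity $|x_e|$ never exceeds the current flow value. An edge whose capacity exceeds that value therefore has no saturated arc.*

We view a search as growing its path from $s$, one node at a time.

**Definition 1.** *A neighbor of the last node of the path is* viable *if it is not on the path, the arc to it is unsaturated, and it can reach $t$ along unsaturated arcs while avoiding the path.*

In a DFS, an unsaturated arc out of a fully explored node leads to another such node or to the stack. Fully explored nodes are therefore of no use in reaching $t$, and the path that DFS returns moves from each node to the first viable neighbor on its list. For randomized DFS, this is a uniformly random viable neighbor.

**Definition 2.** *A search rule is* $\varepsilon$-noisy *if, given the capacities and everything that has happened so far, it moves to each viable neighbor with probability at least $\varepsilon$. It is* oblivious *if, given the capacities and the earlier paths, the distribution of the $i$-th path depends only on $i$ and on the set of saturated arcs.*

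Randomized DFS is oblivious and $1/(w+1)$-noisy. For another example, fix $p>0$. At each node, move to a random viable neighbor with probability $p$. Otherwise, take the first step of a shortest residual route to $t$ that avoids the path, breaking ties in a fixed order. This rule is oblivious and $p/(w+1)$-noisy.

A noisy rule terminates with probability 1. Indeed, from any flow the shortest path rule finishes within a number of augmentations that depends only on the graph [6], and a noisy rule imitates it for that long with probability bounded away from zero.

Unless stated otherwise, $H$ is fixed and constants may depend on it. *With high probability* (w.h.p.) means with probability tending to 1 as $L\to\infty$. Logarithms are natural.

### 2.2 Passing an Isolated Edge

**Observation 2.** *Suppose that an augmenting path exists, that no cross edge of level $b$ has a saturated arc, and that the growing path has not reached level $b$. Then "$t$" may be replaced by "level $b$" in Definition 1.*

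To see this, consider the last visit of some augmenting path to level $b$. It shows that one node of level $b$, and hence every node of that level, can reach $t$ without entering a lower level.

Fix a radius $\ell\ge3$. The *position* of an edge is the lower of the levels of its ends, where $s$ has level 0 and $t$ has level $L+1$.

**Definition 3.** *The* window *of an edge $e$ at position $j$ consists of the levels from $a=j-\ell$ to $b=j+\ell$, provided that $1\le a$ and $b\le L$. The edge is* isolated *during a search if it has a window and no other edge inside the window has a saturated arc. Its* stage *is the part of the path's growth from the first arrival at level $a$ to the first arrival at level $b$.*

Call $g\in\{-1,0,1\}$ *feasible* for $e$ if $g=0$ or if the arc of $e$ in direction $g$ is unsaturated. At least two values are always feasible.

**Lemma 1.** *Let $e$ be isolated and let $g$ be feasible for $e$. Condition on everything up to the start of the stage of $e$. For an $\varepsilon$-noisy rule, there is an event of probability at least $q=\varepsilon^{w(2\ell+1)}$, determined by the end of the stage, on which $\sigma_e=g$ and the path never again uses an edge to the left of the window. For randomized DFS with $H$ complete and $\ell=3$, we may take $q=(w+1)^{-12}$.*

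*Proof.* We prescribe a route through the window. It goes axially to level $j-1$, follows the cycle there to a suitable column, and passes through levels $j$ and $j+1$ as described below. It then goes axially to level $b-1$, tours that whole level along the cycle, and steps to level $b$. Since all of level $b-1$ has been visited, the path can never return.

If $g=0$, we pass straight along a column that does not contain $e$. If $e$ is a cross edge and $g\neq0$, we enter level $j$ at one end of $e$ and leave from the other. If $e$ is axial in column $v$ and $g=1$, we pass along column $v$. If $g=-1$, we use

$$(v-1,j),\ (v-1,j+1),\ (v,j+1),\ (v,j),\ (v+1,j),\ (v+1,j+1).$$

By Observation 2, every move of the route is viable. There are at most $w(2\ell+1)$ moves, which proves the first claim.

Now let $H$ be complete and $\ell=3$. One move suffices in level $j-1$, so at most 10 prescribed moves bring us to level $b-1$. We allow that level to be toured in any order. When $r$ of its nodes remain, they are all viable, and there are at most two other neighbors. The tour and the last step therefore succeed with probability at least $\frac12\prod_{r=1}^{w-1}\frac r{r+2}=\frac1{w(w+1)}$. $\square$

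The next lemma says that randomized DFS tends to push some edges toward saturation.

**Lemma 2.** *For randomized DFS, there are a radius $\ell$ and a column $u$, depending only on $H$, with the following property. Put $q=(w+1)^{-w(2\ell+1)}$. If $e$ is an isolated axial edge in column $u$ whose forward arc is unsaturated, then there is a random variable $\xi\in[-1,1]$, determined by the end of the stage of $e$, such that $\xi\le\sigma_e$ and the mean of $\xi$, given everything up to the start of the stage, is at least $q$.*

*Proof.* If the backward arc of $e$ is saturated, then $\sigma_e\ge0$, and we let $\xi$ be the indicator of the event in Lemma 1 for $g=1$. So assume that no arc in the window is saturated. We take $\ell$ even.

Say that the path *restarts* at level $i$ if it first reaches level $i$ at $(0,i)$, having visited all of level $i-1$. On first reaching a level $i$ with $a\le i\le b-2$, the path may follow the cycle to $(1,i)$, step to $(1,i+1)$, tour that level to $(0,i+1)$, and step to $(0,i+2)$. Thus, whatever the past, it restarts at level $i+2$ with probability at least $p=(w+1)^{-2w}$. By Observation 2, the distribution of the rest of the stage after a restart depends only on the level of the restart.

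Consider also a reference path, grown by the same rule in the window alone, from $(0,a)$ to level $b$. Its net number of crossings from level $j$ to level $j+1$ is 1. Hence, for some column $u$, its expected signed use of the axial edge of that column at position $j$ is at least $1/w$. This column depends only on $H$ and $\ell$.

Grow the true path and the reference path independently, two levels at a time, until both restart at the same level. From then on, let them agree. They couple by level $j$ except with probability at most $(1-p^2)^{\ell/2}$, and in that case they use $e$ in the same way during the stage.

The true path also restarts at one of the levels $j+2,\dots,b$, except with probability at most $(1-p)^{\ell/2}$. If it does, $\sigma_e$ is settled by the end of the stage, and we put $\xi=\sigma_e$. Otherwise we put $\xi=-1$. The conditional mean of $\xi$ is at least $1/w-4(1-p^2)^{\ell/2}$. For large $\ell$, this is at least $1/(2w)\ge q$. $\square$

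Except in Section 3.3, we use this $\ell$ and $u$ whenever we discuss randomized DFS, and we put $\mu=q/2\le1/4$.

**Definition 4.** *An* $\eta$-thin family *is a set of axial edges in column $u$, each of capacity at most $\eta$, such that their windows are pairwise disjoint and all other edges inside these windows have capacity greater than $F^*$.*

By Observation 1, the edges of a thin family are isolated throughout the run.

**Lemma 3.** *Let $X$ be a subset of a thin family, chosen before a search by randomized DFS. Each of the following statements fails with probability at most $\exp(-\mu^2|X|/2)$.*

*(a) If all forward arcs in $X$ are unsaturated, then $\sum_{e\in X}\sigma_e\ge\mu|X|$.*

*(b) If feasible values $g_e$ are chosen before the search, then $\sigma_e=g_e$ for at least $\mu|X|$ edges of $X$.*

*Proof.* The stages of the edges occur one after another. The variables $\xi$ of Lemma 2 and the indicators of the events of Lemma 1 lie in $[-1,1]$ and have conditional means at least $2\mu$. Apply the Azuma-Hoeffding inequality [1, 10]. $\square$

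### 2.3 Random Capacities

**Lemma 4.** *Let the capacities be independent and uniform in $[0,1]$.*

*(a) For every $H$, $L$ and $\theta>0$, we have $\Pr[F^*\le\theta]\le L(3w^2\theta)^w$.*

*(b) W.h.p., there is a position at which all $w$ axial edges have capacity at most $L^{-1/w}\log L$. In particular, $F^*=o(1)$.*

*(c) There is a constant $\kappa>0$ such that, if $\eta\le1$ and $\eta L\to\infty$, then w.h.p. there is an $\eta$-thin family of at least $\kappa\eta L$ edges.*

*Proof.* For (a), call an edge small if its capacity is at most $\theta$. A run of $w+1$ consecutive levels touches at most $w^3$ edges. So the probability that some run touches $w$ small edges is at most $L\binom{w^3}{w}\theta^w\le L(3w^2\theta)^w$.

Suppose that no run does. Call a level clean if it has no small cross edge, and regard $s$ and $t$ as clean levels. Consecutive clean levels are at most $w$ apart, so one of the $w$ columns joins them without using a small edge. This gives an $s$-$t$ path with no small edge, and $F^*>\theta$.

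Statement (b) fails with probability at most $(1-(\log L)^w/L)^{L-1}\to0$.

For (c), take $\lfloor L/(2\ell+1)\rfloor$ disjoint windows. In each of them, independently and with probability proportional to $\eta$, the central axial edge of column $u$ has capacity at most $\eta$ while all other edges have capacity greater than $1/2$. Now use Chebyshev's inequality and (b). $\square$

## 3 The Randomized FF Algorithm with Irrational Capacities

### 3.1 Rational Relations

We first show that a noisy rule needs a very long time to saturate many isolated edges at once. The estimate (1) below adapts Odlyzko's argument [13] that a random sign vector rarely lies in a given subspace of large codimension.

**Lemma 5.** *Suppose that the rule satisfies the conclusion of Lemma 1 with probability $q$. Let $B$ be a set of edges with pairwise disjoint windows, whose capacities are linearly independent over $\mathbf Q$, and choose one arc of each edge. Consider the event that, for some $i\le N$, the edges of $B$ are isolated during the first $i$ searches and at least $k$ chosen arcs are saturated after the $i$-th augmentation. This event has probability at most*

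$$\left(Ne^{-q(k-1)/2}\right)^k.$$

*Proof.* Let $r\in\mathbf R^B$ list the residual capacities of the chosen arcs. In this proof, $\sigma$ is restricted to $B$ and signed according to the chosen arcs. Define

$$R(r)=\{\alpha\in\mathbf Q^B:\ \alpha\cdot r=0\}.$$

Initially $R=\{0\}$. Each saturated chosen arc contributes a unit vector to $R$, so the number of these arcs is at most $\dim R$.

An augmentation replaces $r$ by $r'=r-\delta\sigma$. Whatever $\delta$ is,

$$R(r')\cap\sigma^\perp=R(r)\cap\sigma^\perp.$$

Therefore $\dim R(r')\le\dim(R(r)\cap\sigma^\perp)+1$. The dimension grows by at most one, and it can grow only if $\sigma$ is orthogonal to all of $R(r)$.

Suppose that the edges of $B$ are isolated and that $\dim R(r)=d$. We claim that, given the past,

$$\Pr[\sigma\perp R(r)]\le(1-q)^d. \tag{1}$$

By Gaussian elimination, $R(r)$ has a basis whose $d$ vectors have their rightmost nonzero entries at distinct edges. Let $\alpha$ be a basis vector and let $e$ be its rightmost edge. At the start of the stage of $e$, the path built so far assigns provisional values of $\sigma$ to the edges of $B$ to the left of $e$. With these values, at most one choice of $\sigma_e$ gives $\alpha\cdot\sigma=0$. Apply Lemma 1 to a different feasible value. With conditional probability at least $q$, it is certain by the end of the stage that $\alpha\cdot\sigma\ne0$. The $d$ stages occur one after another, which proves (1).

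For the dimension to reach $k$, there must be searches $i_0<\dots<i_{k-1}\le N$ such that search $i_d$ begins with dimension $d$ and returns a path orthogonal to $R$. There are at most $N^k$ choices of these indices. By (1), each succeeds with probability at most $(1-q)^{k(k-1)/2}$. $\square$

### 3.2 Stalling of Randomized DFS

**Theorem 1.** *For each $H$ there is a constant $c>0$ with the following property. Suppose that a tube has an $\eta$-thin family of $K$ edges whose capacities are linearly independent over $\mathbf Q$. Then, with probability $1-e^{-\Omega(K)}$ as $K\to\infty$, randomized DFS has $F_N\le2\eta/\mu$ for all $N\le e^{cK}$.*

*Proof.* Let $B$ be the family. Apply Lemma 5 to its forward arcs with $k=\lceil\mu K/4\rceil$. In each search, apply Lemma 3(a) to the edges whose forward arcs are unsaturated. If $c$ is small enough, then with probability $1-e^{-\Omega(K)}$ each of the first $e^{cK}$ searches meets $z\le\mu K/4$ saturated forward arcs in $B$ and satisfies

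$$\sum_{e\in B}\sigma_e\ \ge\ \mu(K-z)-z\ \ge\ \mu K/2.$$

Multiplying by the sizes of the augmentations and summing, we obtain $F_N\,\mu K/2\le\sum_{e\in B}x_e\le K\eta$. $\square$

This already gives a fully exponential worst-case bound. Choose $\Omega(L)$ axial edges in column $u$ with disjoint windows, and give them rationally independent capacities in $(0,1]$. Give the edges at $s$ an arbitrarily large capacity $Q$, and all remaining edges capacity $wQ+1$. Then $Q\le F^*\le wQ$, but w.h.p. the flow value stays at most $2/\mu$ for $e^{\Omega(L)}$ augmentations.

**Theorem 2.** *Fix $H$, and let the capacities be independent and uniform in $[0,1]$. For any $N=N(L)\ge L$, randomized DFS satisfies*

$$F_N=O\!\left(\frac{\log N}{L}\right)$$

*w.h.p. In particular, if $\gamma<1-1/w$ and $N\le\exp(L^\gamma)$, then $F_N=o(F^*)$ w.h.p.*

*Proof.* Put $\eta=(\log N)/(c\kappa L)$. If $\eta>1$, the bound follows from Lemma 4(b). Otherwise, Lemma 4(c) provides an $\eta$-thin family of $K$ edges with $e^{cK}\ge N$. Its capacities are almost surely linearly independent over $\mathbf Q$, so Theorem 1 applies. For the last statement, Lemma 4(a) gives $F^*\ge L^{-1/w}/\log L$ w.h.p. $\square$

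### 3.3 Other Rules and Wider Tubes

For a general rule we have no analogue of Lemma 2, since the rule may react to saturated arcs in complicated ways. However, an oblivious rule that sees few saturated arcs knows too little about the capacities to avoid the small edges.

**Theorem 3.** *Let the capacities be independent and uniform in $[0,1]$. In each of the following cases, $F_N=o(F^*)$ w.h.p.*

*(i) The graph $H$, $\varepsilon>0$ and $0<\gamma<1-1/w$ are fixed, the rule is oblivious and $\varepsilon$-noisy, and $N=\lfloor\exp(L^\gamma)\rfloor$.*

*(ii) The graph $H$ is complete, $3\le w\le L^{1/100}$, the rule is randomized DFS, and $N=\lfloor\exp(L^{1/3})\rfloor$.*

We derive both cases from one lemma, in which $w$ and $q$ may vary with $L$ and all implied constants are absolute. The sampling step at the end of its proof is Maurey's empirical method [14].

**Lemma 6.** *Let the capacities be independent and uniform in $[0,1]$. Suppose that an oblivious rule satisfies the conclusion of Lemma 1 with $\ell=3$ and probability $q$. If $N\ge L$, $0<\eta\le1$, and*

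$$w^3\log^2L\left(\frac{\log N}{q}+w^4(1+L\eta^2)\log L\right)=o(\eta L), \tag{2}$$

*then $F_N<\eta$ w.h.p.*

*Proof.* Call an edge small if its capacity is at most $\eta$. While the flow value is below $\eta$, only small edges can have saturated arcs. Call a small edge exceptional if it has no window, or if its position is within 6 of that of another small edge. The expected number of exceptional edges is $O(w^2\eta+w^4L\eta^2)$. By Markov's inequality, w.h.p. there are at most $k_1=w^4(1+L\eta^2)\log L$ of them.

The other small edges have disjoint windows and almost surely have rationally independent capacities. They are isolated while the value is below $\eta$. Given the capacities, apply Lemma 5 to each set of $k_0$ of these edges and each choice of arcs. The total failure probability is at most $(2mNe^{-q(k_0-1)/2})^{k_0}$, which tends to zero for a suitable $k_0=\Theta((\log N)/q)$. Thus w.h.p.:

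(A) Each of the first $N$ searches that begins at a value below $\eta$ sees at most $k=k_0+k_1$ saturated arcs.

Since the rule is oblivious, we may draw its paths in advance. For each $i\le N$ and each possible set $Z$ of saturated arcs, draw a path $P_{i,Z}$ from the appropriate distribution, independently of the other paths and of the capacities. The algorithm then looks up its paths in this table. Fix the table, and let $\mathcal P$ consist of its entries with $|Z|\le k$. There are at most $N(2m+1)^k$ of them.

Put $\rho=\lceil8w^2\log(4m)\rceil$. For each $\rho$-tuple from $\mathcal P$, let $\tilde z$ be the average of its incidence vectors. At each position $1,\dots,L-1$, the values of $\tilde z$ on the $w$ axial edges sum to 1. We let the tuple *select* one of these edges with $\tilde z_e\ge1/w$.

The probability that none of the $L-1$ selected edges has capacity below $\eta/(2w)$ is at most $\exp(-\eta(L-1)/(2w))$. The logarithm of the number of tuples is $O(w^2k\log^2L)$, which is $o(\eta L/w)$ by (2). Thus w.h.p.:

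(B) Every tuple selects an edge of capacity below $\eta/(2w)$.

Assume (A) and (B). Suppose that one of the first $N$ augmentations brings the value to some $F\ge\eta$, and consider the first that does. By (A), the resulting flow is $x=Fz$, where $z$ is a convex combination of paths in $\mathcal P$.

Sample $\rho$ paths according to this combination. By Hoeffding's inequality, their average differs from $z$ by more than $1/(2w)$ on some edge with probability at most $2m\exp(-\rho/(8w^2))<1$. Hence some tuple has $|\tilde z_e-z_e|\le1/(2w)$ for all $e$. Every edge that this tuple selects has $x_e\ge\eta/(2w)$. By (B), this violates a capacity constraint. $\square$

*Proof of Theorem 3.* In case (i), $w$ and $q$ are constants, and (2) holds with $\eta=L^{-1/w}/\log L$. Lemma 4(a) gives $F^*>\eta\sqrt{\log L}$ w.h.p.

In case (ii), take $\eta=L^{-1/2}$ and $q=(w+1)^{-12}$. The left side of (2) is $O(L^{0.15+1/3}\log^2L)=o(L^{1/2})$. Lemma 4(a) gives $\Pr[F^*\le L^{-0.4}]\le L(3L^{-0.38})^w\to0$. $\square$

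## 4 The Randomized FF Algorithm with Integral Capacities

Integers satisfy many rational relations, so Lemma 5 no longer applies, and many thin edges do become saturated together. We show that this forces the size of the augmentations down to the greatest common divisor of the thin capacities, which is 1.

**Theorem 4.** *Fix $H$, let $U$ be an integer with $L\le U\le\exp(L^{1/5})$, and let the capacities be independent and uniform in $\{1,\dots,U\}$. W.h.p., once the flow value exceeds $O(U\log^3U/L)$, every augmentation made by randomized DFS has size 1. Consequently, w.h.p. the number of augmentations is $(1-o(1))F^*$, where $F^*\ge UL^{-1/w}/\log L$.*

We first list some properties that every search has w.h.p. The rest of the argument is deterministic.

### 4.1 Typical Searches

Let all capacities be integers. Consider an $\eta$-thin family of $K$ edges, where $\eta$ is an integer, and put $D=2\eta$. The residual capacities of its forward arcs are integers $r_1,\dots,r_K\in[0,D]$, which we simply call the *residuals*. An augmentation replaces $r_i$ by $r_i-\delta\sigma_i$. Let $k\ge1$ be a parameter.

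**Definition 5.** *A search is* typical *if its path satisfies the following conditions.*

*(T1) If an interval $I\subseteq(0,\infty)$ contains $n\ge k$ residuals, then $\sum_{r_i\in I}\sigma_i\ge\mu n$.*

*(T2) If exactly $n\ge k$ residuals have a given value, then at least $\mu n$ of them have $\sigma_i=0$. If the value is 0, then also at least $\mu n$ of them have $\sigma_i=-1$.*

*(T3) For each $M\in\{2,\dots,D\}$, at least $\mu K$ indices $i$ have the property that $\sigma_i\ne0$ if and only if $M$ divides $r_i$.*

Intervals in (T1) may be single points. For an interval in $(0,\infty)$ with any number $n$ of residuals, (T1) implies that the sum is at least $\mu n-2k$ and also at least $-k$.

Until the proof of Theorem 4, we make three assumptions:

- Every search is typical.
- For each $M\in\{2,\dots,D\}$, at least $\mu K$ initial residuals are not divisible by $M$.
- $K\ge Ck\log D$, where $C$ is a sufficiently large constant depending only on $\mu$.

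**Observation 3.** *If at least $k$ residuals lie in $(0,y]$, then the next augmentation has size at most $y$. Every augmentation has size at most $D$.*

The first statement follows from (T1). For the second, at least $k$ residuals are positive or at least $k$ are zero, so by (T1) or (T2) the path uses an edge of the family.

**Observation 4.** *If at least $2k/\mu$ residuals are zero after an augmentation of size $\delta$, then at least $k$ residuals equal $\delta$.*

Each of these zeros was previously 0 or $\delta$, so one of these two values was taken by at least $k/\mu$ residuals. In either case, (T2) leaves at least $k$ of them at $\delta$.

**Observation 5.** *At all times and for each $M\in\{2,\dots,D\}$, at least $\mu K$ residuals are not divisible by $M$.*

An augmentation whose size is divisible by $M$ changes nothing modulo $M$. After any other augmentation, the residuals provided by (T3) are not divisible by $M$.

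### 4.2 Shrinking the Augmentations

In the next three lemmas, $y\in[2,D]$ and $T\ge0$ are real numbers such that *every augmentation that begins at a flow value of at least $T$ has size at most $y$*. Our aim is to replace $y$ by $3y/4$, at the cost of increasing $T$ by $O(D)$. Put $\beta=\mu/8$ and $A=\lceil512/(\mu\beta)\rceil$.

**Lemma 7.** *Whenever the flow value is at least $T+6D/\mu$, at most $\beta K$ residuals are $Ay$ or larger.*

*Proof.* Let $F$ be the current value. Let $f_0$ be the last value attained by the flow that is at most $F-4D/\mu$. By Observation 3, $f_0\ge F-4D/\mu-D\ge T$. For $f\in[f_0,F]$, define the scale

$$S(f)=Ay+\mu(F-f)/2.$$

Then $2D\le S(f_0)\le Ay+3D\le AyD$.

Let $\phi$ be the function that is 0 up to $1/2$ and 1 from 1 onward, and whose derivative rises linearly from 0 to 4 on $[1/2,3/4]$ and falls linearly back to 0 on $[3/4,1]$. We follow the potential $\Phi=\sum_i\phi(z_i)$, where $z_i=r_i/S(f)$ and $f$ is the flow value at the time. At value $f_0$ we have $\Phi=0$. At value $F$, the potential is at least the number we wish to bound.

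Consider an augmentation of size $\delta\le y$. It changes the scale from $S$ to $S'=S-\mu\delta/2\ge S/2$. With $h=\delta/S'\le1/A$, it changes $z_i$ by exactly $h(\mu z_i/2-\sigma_i)$. If $z_i>2$, then $\phi(z_i)$ remains 1. Otherwise $z_i$ changes by at most $2h$. Since $\phi'$ is 16-Lipschitz and vanishes beyond 1, the change in $\Phi$ is at most

$$h\sum_i\phi'(z_i)\,(\mu/2-\sigma_i)+32Kh^2.$$

For $0<\theta<4$, the set $\{r:\phi'(r/S)>\theta\}$ is an interval in $(0,\infty)$. Applying (T1) to these intervals and integrating over $\theta$ gives

$$\sum_i\phi'(z_i)\sigma_i\ge\mu\sum_i\phi'(z_i)-8k.$$

So $\Phi$ increases by at most $8kh+32Kh^2$. Summing over the augmentations between $f_0$ and $F$,

$$\sum h\le2\int_{f_0}^F\frac{df}{S(f)}\le\frac{4\log D}{\mu},\qquad \sum h^2\le4y\int_{f_0}^F\frac{df}{S(f)^2}\le\frac8{\mu A}.$$

The final potential is therefore at most $32k(\log D)/\mu+256K/(\mu A)\le\beta K$. $\square$

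Put $\lambda=\beta\mu^{2A+1}$ and $\Lambda=2A/\mu+2A+1$. Call a moment between augmentations *good* if at least $\lambda K$ residuals lie in $(0,y/2]$.

**Lemma 8.** *Starting from any moment at which the value is at least $T+6D/\mu$, the algorithm stops or reaches a later good moment after sending at most $\Lambda y$ further units.*

*Proof.* Lemma 7 applies throughout. Consider $V=\sum_i\min(r_i,Ay)$, which lies in $[0,KAy]$. If fewer than $\beta K$ residuals are zero, then at least $(1-2\beta)K$ lie in $(0,Ay)$. By (T1), an augmentation of size $\delta$ then decreases $V$ by at least

$$\delta\bigl(\mu(1-2\beta)K-\beta K\bigr)\ge\delta\mu K/2.$$

So after at most $2Ay/\mu$ further units, at least $\beta K$ residuals are zero.

Let $M\le y$ be the size of the next augmentation. By (T2), it leaves at least $\mu\beta K$ residuals at 0 and at least $\mu\beta K$ at $M$. If $M\le y/2$, this moment is good.

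Otherwise $M\ge2$ and $Ay<2AM$. By Observation 5 and Lemma 7, at least $(\mu-\beta)K\ge\beta K$ residuals are below $2AM$ and are not divisible by $M$. At least $\beta K/(2A)$ of them lie in a single interval $(jM,(j+1)M)$, with $0\le j<2A$.

We now follow three groups of residuals: those at 0, those at $M$, and those in this interval. An augmentation of size $M$ keeps a $\mu$ fraction of each of the first two groups in place, by (T2). It moves a $\mu$ fraction of the third group down by $M$, by (T1). We retain only these fractions. Because $C$ is large, each group still has at least $k$ members after $2A$ such steps.

The second group rules out sizes above $M$. Once the third group reaches $(0,M)$, it forces a size below $M$. Hence, after at most $2A-1$ further augmentations of size $M$, there is one of size $\delta<M$. It moves a $\mu$ fraction of the first group to $\delta$ and a $\mu$ fraction of the second group to $M-\delta$. One of these two values is at most $M/2\le y/2$, and at least $\lambda K$ residuals take it. $\square$

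**Lemma 9.** *Every augmentation that begins at most $\Lambda y$ units of flow after a good moment has size at most $y'=3y/4$.*

*Proof.* Let $\Psi=\sum_i\max(0,1-r_i/y')$. At the good moment, $\Psi\ge\lambda K/3\ge4k/\mu$, and the next size is at most $y/2$ by Observation 3. We show by induction that each augmentation in question begins with $\Psi\ge4k/\mu$ and has size at most $y'$.

Consider an augmentation with these two properties, and let $h=\delta/y'\le1$. By convexity and (T1), the residuals in $(0,y')$ contribute a change of at least $-hk$ to $\Psi$. Larger residuals contribute a nonnegative change. At most $\Psi$ residuals are zero, so by (T2) at most $(1-\mu)\Psi+k$ of them move, and each that moves contributes $-h$. The new potential is therefore at least

$$\Psi-h\bigl((1-\mu)\Psi+2k\bigr)\ \ge\ \Psi\bigl(1-h(1-\mu/2)\bigr)\ \ge\ \Psi\,(\mu/2)^h,$$

where the last step uses the convexity of $h\mapsto(\mu/2)^h$. As long as at most $\Lambda y$ units have been sent since the good moment, it follows that

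$$\Psi\ge(\lambda K/3)(\mu/2)^{4\Lambda/3}\ge4k/\mu.$$

Thus at least $4k/\mu$ residuals lie in $[0,y')$. Either $k$ of them are positive, or Observation 4 shows that $k$ residuals equal $\delta\le y'$. In both cases, the next size is at most $y'$ by Observation 3. $\square$

By Lemmas 8 and 9, every augmentation that begins at a value of at least $T+(6/\mu+1+\Lambda)D$ has size at most $3y/4$. We start with $T=0$ and $y=D$, and repeat this step $O(\log D)$ times, until $y<2$. Since sizes are positive integers, we obtain the following.

**Lemma 10.** *Under the three assumptions of Section 4.1, once the flow value exceeds $O(D\log D)$, every augmentation has size 1.*

*Proof of Theorem 4.* Generate the capacities as $c_e=\lceil Uc'_e\rceil$, where the $c'_e$ are independent and uniform in $[0,1]$. By parts (a) and (b) of Lemma 4, w.h.p.

$$UL^{-1/w}/\log L\le F^*<U/2.$$

Put $k=\lceil8\mu^{-2}\log U\rceil$ and $\eta=\lceil C_1U\log^2U/L\rceil$, where $C_1$ is a large constant. For large $L$, we have $D=2\eta\le U$. The construction in the proof of Lemma 4(c), applied to $c'$ with threshold $\eta/U$, gives w.h.p. an $\eta$-thin family of

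$$K\ge\kappa C_1\log^2U\ge Ck\log D$$

edges.

Given which windows the construction selects, the thin capacities are independent and uniform in $\{1,\dots,\eta\}$. Each is divisible by a given $M\ge2$ with probability at most $1/2$. By Hoeffding's inequality, except with probability $De^{-K/8}=o(1)$, every $M\in\{2,\dots,D\}$ fails to divide at least $K/4\ge\mu K$ of them.

Now fix the capacities. In each search, Definition 5 imposes $O(K^2+D)=O(U^2)$ distinct conditions, since $K\le L\le U$. Each is an instance of Lemma 3 for a set of at least $k$ edges. For (T3), we prescribe a feasible nonzero value when $M$ divides $r_i$, and the value 0 otherwise. Each condition fails with probability at most $U^{-4}$, and there are at most $F^*\le U$ augmentations. So w.h.p. all searches are typical.

Lemma 10 now applies. The augmentations of size greater than 1 carry a total of

$$O(D\log D)=O(U\log^3U/L)=O(UL^{-2/5})$$

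units. This is $o(F^*)$, because $w\ge3$. $\square$

## 5 The FF Algorithm with Fixed Adjacency Lists

Finally, we show that these instances are easy for DFS when the lists are not reshuffled. We use the monotonicity that underlies the termination proof of Dean, Goemans and Immorlica [4], and include its proof for completeness. Fixed adjacency lists order the paths from a given node lexicographically.

**Lemma 11.** *Let $P$ be the lexicographically first simple path of unsaturated arcs from a given node to a given target set, stopped on reaching that set. After any amount of flow is sent along $P$, no lexicographically earlier path becomes available.*

*Proof.* Suppose that an earlier path $P'$ becomes available. Let $Q$ be the common prefix of the two paths, let $v$ be its last node, and let $v'$ be the next node of $P'$. The path $P$ does not use the edge $vv'$, so the arc $(v,v')$ was already unsaturated.

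Let $Y$ be the set of nodes that $v'$ could reach before the augmentation while avoiding $Q$. By the choice of $P$, the set $Y$ contains no target, and hence no node of $P$. No edge touching $Y$ has changed its flow. So $v'$ still cannot reach a target while avoiding $Q$, a contradiction. $\square$

**Theorem 5.** *Fix $H$, and let the capacities be distributed as in Theorem 2 or Theorem 4. Shuffle each adjacency list once, uniformly and independently, and use these lists in every DFS. Then w.h.p. the FF algorithm makes $L^{O(1)}$ augmentations, where the exponent depends only on $H$.*

*Proof.* Call four consecutive levels $j,\dots,j+3$ a *gate* if the following conditions hold.

- Every edge inside them has more than half of the largest possible capacity.
- In levels $j$ and $j+2$, each node lists its successor on the cycle first and its right axial neighbor second.
- In level $j+1$, each node lists its successor on the cycle first, except that $(1,j+1)$ lists $(1,j+2)$ first.

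Divide the tube into disjoint groups of four levels. Each group is a gate independently, with probability bounded below by a positive constant. So w.h.p. these gates split the tube into segments of $O(\log L)$ levels. By Lemma 4(b) and Observation 1, w.h.p. no arc inside a gate is ever saturated.

By Observation 2, a path that arrives at a gate tours level $j$, moves along level $j+1$ to column 1, tours level $j+2$, and steps to $(0,j+3)$. Apart from these passages, an augmenting path thus consists of one *piece* for each segment. A piece starts at $s$ or at the exit node $(0,j+3)$ of a gate. It ends on first reaching the next gate or $t$.

Again by Observation 2, each piece is the lexicographically first available path through its segment. Different segments share no edges, so Lemma 11 shows that no piece ever moves backward in the lexicographic order. Every augmentation saturates an arc of some piece, and that piece must then advance. There are at most $L$ segments, and each has at most $(w+1)^{O(w\log L)}=L^{O(1)}$ possible pieces. $\square$
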